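# Determinization and the Safety-Progress Hierarchy of Quantitative Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** By McNaughton's theorem, nondeterminism never takes a Büchi automaton beyond the reactivity class of the safety-progress hierarchy. By Landweber's theorem, its level in the hierarchy is decidable. For limit-average automata, finite-state determinization is impossible and equivalence is undecidable. We show that both theorems nevertheless have quantitative counterparts.

First, we consider alternating automata with any prefix-independent value function that is an upper or a lower limit of prefix values. We prove that every such automaton expresses a reactivity property. For $n$ states, the inputs split into at most $2^n$ ω-regular sets, on each of which the value is an upper or lower limit of a function of the input prefixes alone. We also prove that if an automaton of the upper kind is bounded above by one of the lower kind, then a finite-valued ω-regular property lies between them. Along the way we settle the conjecture that countable suprema of safety properties are $\mathsf{LimInf}$-properties: it holds over all totally-ordered domains and fails over a completely distributive lattice.

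Second, we consider nondeterministic limit-average automata. We construct exact deterministic monitors that use $O(\log t)$ bits after $t$ letters, which is optimal unless the property is ω-regular. Deciding ω-regularity and obligation is PSPACE-complete, as is deciding persistence for $\mathsf{LimSupAvg}$ and response for $\mathsf{LimInfAvg}$. Response for $\mathsf{LimSupAvg}$ is undecidable.

## 1. Introduction

**The boolean hierarchy.** The safety-progress hierarchy [CMP93] classifies a property by how a deterministic observer can evaluate it. For safety, the observer raises an alarm once. For persistence and response, what matters is whether a signal occurs finitely or infinitely often. For reactivity, finitely many such signals are combined. A Büchi automaton is defined by a quantifier over infinite runs, which an observer cannot see. McNaughton's theorem [McN66] removes this quantifier and places every such automaton in the reactivity class. Landweber's theorem [Lan69] decides when a lower class suffices.

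**The quantitative hierarchy.** Boker, Henzinger, Mazzocchi, and Saraç [BHMS25] lift the first two levels to functions from infinite words to a complete lattice. The observer now emits a value after each prefix. Safety and co-safety correspond to the infimum and supremum of these values, and the second level to their lower and upper limits. For automata, they study the first level and decide safety for all common value functions.

This leaves the question of whether quantitative automata lie in the hierarchy at all. Nondeterministic limit-average automata have no deterministic finite-state equivalents in general [CDH10a], so the classical argument is unavailable. Yet the answer determines whether their values can be monitored in the limit.

**Example.** Consider the observations `gr` (grant), `oo` (other), and `err` (error). Let the throughput of a trace be the upper limit frequency of `gr` if `err` occurs finitely often, and 0 otherwise. A $\mathsf{LimSupAvg}$-automaton expresses it by guessing the last error. Throughput is neither a lower nor an upper limit of prefix values, but two outputs determine it: the running frequency and an error signal. We show that finitely many outputs suffice in general, even if the automaton guesses infinitely often and against an opponent.

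**Contributions and overview.** We first complete the second level (Section 3). It is conjectured in [HMS23, BHMS25] that every countable supremum of safety properties is a $\mathsf{LimInf}$-property. We prove this for totally-ordered domains and refute it in general.

Our main result is a quantitative McNaughton theorem (Theorem 5.3). It covers all alternating automata whose real-valued value function is prefix independent and lies on the second level. Its proof uses nothing specific to averages. It fails without prefix independence. It also fails just above the second level: a three-state automaton that combines $\mathsf{LimInfAvg}$ with a Büchi condition is not a reactivity property (Proposition 5.5).

The same method gives an interpolation theorem (Theorem 6.3). It implies that a property and its negation are both expressible by alternating $\mathsf{LimSupAvg}$-automata only if the property is ω-regular.

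Theorem 5.3 does not bound the resources of the observer. For nondeterministic limit-average automata we give explicit monitors with logarithmic memory (Section 7). We then prove a matching lower bound and the Landweber-type results of Table 1 (Sections 8 and 9).

| | Regular | Obligation | Persistence | Response | Reactivity |
|---|---|---|---|---|---|
| $\mathsf{LimInfAvg}$ | PSPACE-complete | PSPACE-complete | always | PSPACE-complete | always |
| $\mathsf{LimSupAvg}$ | PSPACE-complete | PSPACE-complete | PSPACE-complete | undecidable | always |

*Table 1. Deciding whether a nondeterministic automaton expresses a property of a given class.*

**Related work.** Closest to our main theorem is the result of Hunter, Pauly, Pérez, and Raskin [HPPR18] that threshold languages of nondeterministic limit-average automata are Borel. We obtain a normal form for the whole function, with alternation and for general value functions. Alternating quantitative automata are from [CDH09], examples of non-closure under complement from [CDH10b], and limit monitors from [HS21]. The real-valued case of Theorem 3.1 is due to Elekes et al. [EFK+22].

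Skrzypczak [Skr14] proves ω-regular separation for ωB- and ωS-automata by combining Ramsey factorizations with profinite topology. Our interpolation proof shares the first step and then uses Baire category. Theorem 9.2 is a quantitative form of Staiger's result [Sta83] that a language with finitely many residuals is ω-regular if it is both $F_\sigma$ and $G_\delta$.

We use several classical ideas. Ranks come from algebraic proofs of McNaughton's theorem [PP04, Col11], and our threads are runs of a backward-deterministic automaton, as in [CM03]. The restarts in Section 7 follow the breakpoint construction [MH84]. Section 8 adapts the constant-function check of [BHMS25], including its use of potentials.

## 2. Quantitative Properties

Let $\Sigma$ be a finite alphabet. For $w\in\Sigma^\omega$, we write $w[s,t)$ for the factor at positions $s,\dots,t-1$, and $u\prec w$ when $u$ is a finite prefix of $w$.

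A *property* is a function $\Phi:\Sigma^\omega\to\mathbb D$, where $\mathbb D$ is a complete lattice. It is a *$\mathsf{LimInf}$-property* if $\Phi(w)=\liminf_t\pi(w[0,t))$ for some $\pi:\Sigma^*\to\mathbb D$. The $\mathsf{LimSup}$-, $\mathsf{Inf}$-, and $\mathsf{Sup}$-properties are defined in the same way. The *safety* properties are exactly the $\mathsf{Inf}$-properties, and the *co-safety* properties are exactly the $\mathsf{Sup}$-properties [BHMS25, Section 4].

**Definition 2.1.** A property is

- an *obligation* property if it is a finite min-max combination of safety and co-safety properties;
- a *persistence* property if it is a countable supremum of safety properties;
- a *response* property if it is a countable infimum of co-safety properties;
- a *reactivity* property *of index* $k$ if it equals $\max_{1\le i\le k}\min(\Phi_i,\Psi_i)$ for persistence properties $\Phi_i$ and response properties $\Psi_i$;
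- *regular* if it takes finitely many values, each on an ω-regular set.

Outside Section 3 we take $\mathbb D=[-\infty,\infty]$. Then $\Phi$ is safe iff all sets $\{\Phi\ge v\}$ are closed. It follows that $\Phi$ is a persistence property iff all sets $\{\Phi>v\}$ are $F_\sigma$. For the "if" direction, write $\{\Phi>v\}=\bigcup_j C_{v,j}$ with $C_{v,j}$ closed and $v$ rational. Then $\Phi$ is the supremum of the functions equal to $v$ on $C_{v,j}$ and to $-\infty$ elsewhere. Dually, $\Phi$ is a response property iff all sets $\{\Phi<v\}$ are $F_\sigma$.

We use these conditions to define persistence and response functions on any metrizable space. Both classes contain all semicontinuous functions. Both are closed under finite min and max and under precomposition with continuous maps. For a set $L$, let $\chi_L$ be $\infty$ on $L$ and $-\infty$ elsewhere.

## 3. The Second Level of the Hierarchy

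Every $\mathsf{LimInf}$-property is a persistence property, and the converse is conjectured in [BHMS25, Section 4.2]. We first prove it for total orders.

**Theorem 3.1.** *Over a totally-ordered domain, the persistence properties are exactly the $\mathsf{LimInf}$-properties. Dually, the response properties are exactly the $\mathsf{LimSup}$-properties.*

*Proof.* Let $\Phi=\sup_{i\in\mathbb N}\Phi_i$ with $\Phi_i(w)=\inf_t\pi_i(w[0,t))$. Replace $\pi_i(u)$ by $\max_{j\le i}\min_{u'\preceq u}\pi_j(u')$. Since the order is total, this replaces $\Phi_i$ by $\max_{j\le i}\Phi_j$. So for every $w$ we may assume that $a_i(t)=\pi_i(w[0,t))$ is nondecreasing in $i$ and nonincreasing in $t$.

Index $i$ first *fires* at time $i$. After firing at time $s$, it fires again at the first $t>s$ with $a_s(t)<a_i(s)$, if there is one. Let $\pi(w[0,t))$ be the least $a_i(t)$ over the indices firing at time $t$. These indices form a finite nonempty set that depends only on $w[0,t)$.

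Fix $i$. If $i$ fires infinitely often, then $\inf_{t\ge i}\pi(w[0,t))\le\Phi_i(w)$. If it fires last at time $s$, then $a_i(s)\le a_s(t)$ for all $t>s$, so $\pi(w[0,s))\le\Phi_s(w)$. Hence $\liminf_t\pi(w[0,t))\le\Phi(w)$.

For the other inequality, suppose that $i$ fires infinitely often. Then $\Phi_s(w)\le a_i(s)$ at each of its firing times $s$, so $\Phi_i(w)=\Phi(w)$ by monotonicity. Now fix $j$. From some time on, every firing index $i$ is at least $j$ or fires infinitely often. In both cases $a_i(t)\ge\Phi_j(w)$. Thus the lower limit is at least $\Phi_j(w)$ for every $j$. ∎

**Theorem 3.2.** *Over some completely distributive complete lattice, there is a persistence property that is not a $\mathsf{LimInf}$-property.*

*Proof.* Let $\Sigma=\{a,b\}$. A *labeling* is a function $\lambda:\Sigma^*\to\mathbb N\cup\{\infty\}$, and labelings are ordered pointwise. Let $\mathbb D$ consist of the downward-closed sets of labelings. Its suprema and infima are unions and intersections, so it is completely distributive. Define the persistence property
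$$\Phi(w)=\bigcup_{i\in\mathbb N}\ \bigcap_{u\prec w}\{\lambda\mid\lambda(u)\le i\}.$$
Suppose that $\Phi$ is the lower limit of $\pi$. Then $\lambda$ is bounded on the prefixes of $w$ iff $\lambda\in\pi(u)$ for almost all $u\prec w$.

For $K\in\mathbb N$, let $F_K(w)$ contain those $u\prec w$ for which some $\lambda\notin\pi(u)$ is at most $K$ on all $u'\preceq u$ and is zero outside the prefixes of $w$. We claim that for every $w$, some $F_K(w)$ is infinite.

Otherwise, choose $n_1<n_2<\cdots$ with $n_K$ exceeding all lengths in $F_K(w)$. Put $\lambda(u)=K$ for $u\prec w$ with $n_K\le|u|<n_{K+1}$, and $\lambda=0$ elsewhere. Every $u\prec w$ with $|u|\ge n_1$ lies outside $F_{\lambda(u)}(w)$, so $\lambda\in\pi(u)$. But $\lambda$ is unbounded along $w$, which proves the claim.

By Baire's theorem there are $K$ and $x_0$ such that the words with infinite $F_K$ are dense in $x_0\Sigma^\omega$. Given $x_j$, choose such a word $w_j\succ x_j$, and choose $u_j\in F_K(w_j)$ extending $x_j$, with witness $\lambda_j$. Let $x_{j+1}$ be the one-letter extension of $u_j$ that is not a prefix of $w_j$.

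Let $w$ be the limit of the $x_j$. The common prefixes of $w$ and $w_j$ are the prefixes of $u_j$, so $\lambda=\sup_j\lambda_j$ is at most $K$ along $w$. However, $\lambda\notin\pi(u_j)$ for every $j$, because $\pi(u_j)$ is downward closed. This is a contradiction. ∎

## 4. Quantitative Automata

Let $V$ be a finite set of weights. A *value function* is a bounded function $\mathsf{Val}:V^\omega\to\mathbb R$, and thus itself a property over $V$. It is *prefix independent* if $\mathsf{Val}(cx)=\mathsf{Val}(x)$ for all $c\in V$ and $x\in V^\omega$.

For $V\subset\mathbb Q$, the value functions $\mathsf{LimInfAvg}$ and $\mathsf{LimSupAvg}$ are the lower and upper limits of the running averages. Both are prefix independent. The first is a persistence property and the second is a response property.

An *alternating automaton* is a tuple $\mathcal A=(\Sigma,Q,\iota,\delta)$ with a value function. Here $Q$ is finite, $\iota\in Q$, and $\delta(q,\sigma)$ is a formula built from *atoms* in $V\times Q$ using $\wedge$ and $\vee$.

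On a word $w$, two players start in $\iota$. In round $t$ and state $q$, Max chooses a set of atoms that satisfies $\delta(q,w[t])$. Min chooses an atom $(c,q')$ from this set, which gives the next weight and state. The value $\mathcal A(w)$ is the supremum, over strategies of Max, of the infimum of $\mathsf{Val}$ over the resulting plays. The automaton is *nondeterministic* if it uses only $\vee$. In that case $\mathcal A(w)$ is the supremum over runs.

The *dual* automaton exchanges $\wedge$ and $\vee$ and uses $-\mathsf{Val}$. A set satisfies the dual of a formula iff it meets every set that satisfies the formula. So for Borel $\mathsf{Val}$, the dual expresses $-\mathcal A$, by Borel determinacy [Mar75].

For $S\subseteq Q$, let
$$\mathrm{Pre}_\sigma(S)=\{q\mid V\times S\text{ satisfies }\delta(q,\sigma)\},\qquad \mathrm{Pre}_{uv}=\mathrm{Pre}_u\circ\mathrm{Pre}_v .$$
We call the map $\mathrm{Pre}_u:2^Q\to2^Q$ the *type* of $u$. The types of the dual automaton are obtained by conjugating with complementation. For a nondeterministic automaton, the type of $u$ records which pairs of states are joined by a run on $u$.

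Let $\mathrm{Win}_v(w)$ be the set of states from which Max has a strategy on $w$ whose plays all have value greater than $v$. Then $\mathcal A(w)=\sup\{v\mid\iota\in\mathrm{Win}_v(w)\}$.

**Lemma 4.1.** *If $\mathsf{Val}$ is prefix independent, then $\mathrm{Win}_v(uw)=\mathrm{Pre}_u(\mathrm{Win}_v(w))$. Hence $\mathcal A(uw)$ depends only on $w$ and the type of $u$.*

*Proof.* The first weight does not affect the value. So Max succeeds on $\sigma w$ iff he has a first move all of whose atoms lead into $\mathrm{Win}_v(w)$. Induction on $|u|$ finishes the proof. ∎

In one case, compactness already places automata in the hierarchy.

**Proposition 4.2.** *A nondeterministic automaton with a persistence value function expresses a persistence property.*

*Proof.* The pairs consisting of a word and a run on it of value greater than $v$ form a countable union of compact sets. So does their projection $\{\mathcal A>v\}$. ∎

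## 5. Determinization of Quantitative Automata

### 5.1. The Quantitative McNaughton Theorem

A *thread* of $w$ is a sequence $X=X_0X_1\cdots$ of subsets of $Q$ with $X_t=\mathrm{Pre}_{w[t]}(X_{t+1})$ for all $t$. We first replace the quantifier over strategies by a quantifier over threads. Let $T\subseteq\Sigma^\omega\times(2^Q)^\omega$ be the space of pairs $(w,X)$ in which $X$ is a thread of $w$.

**Lemma 5.1.** *Let $\mathcal A$ have a prefix-independent response value function. There is a response function $G$ on $T$ such that $\mathcal A(w)=\sup_XG(w,X)$, where $X$ ranges over the threads of $w$.*

*Proof.* By Theorem 3.1, $\mathsf{Val}$ is the upper limit of some $\pi$. A *history* is any finite sequence $h$ of atoms, and the last state of the empty history is $\iota$. We write $\pi(h)$ for $\pi$ applied to the weights of $h$. A move of Max in round $t$ *stays in* $X$ if it is a subset of $V\times X_{t+1}$. Every state of $X_t$ has such a move.

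Let $m\ge1$. If the last state of $h$ lies in $X_{|h|}$, consider the finite game that continues $h$ for $m$ rounds. In it, Max must stay in $X$, and his payoff is the maximum of $\pi$ over the $m$ new histories. Let $g_{h,m}(w,X)$ be the value of this game. If the last state is outside $X_{|h|}$, let $g_{h,m}(w,X)=\infty$. Define
$$G(w,X)=\inf_h\,\sup_m\,g_{h,m}(w,X)\quad\text{if }\iota\in X_0,$$
and $G(w,X)=-\infty$ otherwise. Each $g_{h,m}$ depends on finite prefixes of $w$ and $X$. So $G$ is a countable infimum of lower semicontinuous functions, and hence a response function.

Suppose $G(w,X)>v$. Max can play one finite game after another, each with payoff above $v$, since each ends inside $X$. Along every resulting play, $\pi$ exceeds $v$ infinitely often. Hence $\mathcal A(w)\ge v$.

Suppose $\mathcal A(w)>v$, and put $X_t=\mathrm{Win}_v(w[t,\infty))$. By Lemma 4.1 this is a thread, and $\iota\in X_0$. Let $h$ end in $X_{|h|}$, and let Max follow a strategy that witnesses this membership. By prefix independence, all his moves stay in $X$, and every play has value above $v$ even with $h$ prepended. So every play reaches a new history with $\pi>v$. By König's lemma this happens within a bounded number $m$ of rounds. Hence $g_{h,m}(w,X)\ge v$, and so $G(w,X)\ge v$. ∎

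A thread depends on the entire future. We next show that on suitable sets of words, each of its entries is determined by a finite prefix.

The *rank* $\mathrm{rk}(u)\le2^{|Q|}$ is the size of the image of $\mathrm{Pre}_u$. It satisfies $\mathrm{rk}(uv)\le\min(\mathrm{rk}(u),\mathrm{rk}(v))$. Put
$$C_{k,a}=\{w\mid \mathrm{rk}(w[a,t))\ge k\text{ for all }t>a\},\qquad L_k=\bigcup_{a\in\mathbb N}C_{k,a},\qquad E_k=L_k\setminus L_{k+1}.$$
Each $C_{k,a}$ is closed. A deterministic co-Büchi automaton recognizes $L_k$. It stores the type of the word read since its last reset, resets when the rank falls below $k$, and accepts if it resets finitely often.

**Lemma 5.2.** *There are continuous maps $X^1,\dots,X^k$ on $C_{k,a}\cap E_k$ such that the threads of each $w$ in this set are exactly $X^1(w),\dots,X^k(w)$.*

*Proof.* Let $w\in C_{k,a}\cap E_k$ and $s\ge a$. The images of $\mathrm{Pre}_{w[s,t)}$ decrease with $t$. They have at least $k$ elements because $w\in C_{k,a}$, and eventually exactly $k$ because $w\notin L_{k+1}$. Let $I_s$ be their limit. It is determined by any prefix $w[0,t)$ with $\mathrm{rk}(w[s,t))=k$, so it is locally constant on $C_{k,a}\cap E_k$.

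The map $\mathrm{Pre}_{w[s]}$ sends $I_{s+1}$ onto $I_s$, and hence bijectively. Every thread satisfies $X_s\in I_s$. Therefore each member of $I_a$ is the entry $X_a$ of exactly one thread. Number these members by a fixed order on $2^Q$. Each entry of each thread is then determined by finitely many letters of $w$ and finitely many of the sets $I_s$. ∎

**Theorem 5.3.** *Let $\mathcal A$ be an alternating automaton with $n$ states and a prefix-independent response (resp. persistence) value function. There are deterministic co-Büchi languages*
$$\Sigma^\omega=L_1\supseteq L_2\supseteq\dots\supseteq L_{2^n+1}=\emptyset$$
*such that on each $L_k\setminus L_{k+1}$, the automaton agrees with a $\mathsf{LimSup}$-property (resp. $\mathsf{LimInf}$-property). In particular, $\mathcal A$ expresses a reactivity property of index $2^n$.*

*Proof.* Consider the response case. By Lemmas 5.1 and 5.2, on $C_{k,a}\cap E_k$ we have $\mathcal A(w)=\max_jG(w,X^j(w))$, which is a response function. As $a$ varies, these countably many sets cover $E_k$ and are closed in it. So $\{\mathcal A<v\}\cap E_k$ is $F_\sigma$ in $E_k$.

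For each rational $v$, choose an $F_\sigma$ set $F_v\subseteq\Sigma^\omega$ with $F_v\cap E_k=\{\mathcal A<v\}\cap E_k$. Put $\Psi_k(w)=\inf\{v\mid w\in F_v\}$. Then $\Psi_k=\mathcal A$ on $E_k$, and $\{\Psi_k<r\}=\bigcup_{v<r}F_v$. So $\Psi_k$ is a response property, and by Theorem 3.1 a $\mathsf{LimSup}$-property.

In the persistence case, apply this to the dual automaton and negate. In both cases,
$$\mathcal A=\max_{k\le2^n}\min\big(\chi_{L_k},\ \Psi_k,\ \chi_{\Sigma^\omega\setminus L_{k+1}}\big).$$
The first term is a persistence property, the third is a response property, and $\Psi_k$ can be merged with one of them. ∎

### 5.2. Necessity of the Assumptions

**Remark 5.4.** Every analytic subset of $\Sigma^\omega$ is the projection of a $G_\delta$ subset of $(\Sigma\times\{0,1\})^\omega$ [Kec95, Section 14]. So without prefix independence, a one-state nondeterministic automaton with a response value function can express a non-Borel property.

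The theorem also fails for the minimum of a persistence and a response value function, even when both are prefix independent. Let $V=\{-1,0,1,\checkmark\}$, where $\checkmark$ counts as 0 in averages. Let $\mathsf{Val}$ be $\mathsf{LimInfAvg}$ if $\checkmark$ occurs infinitely often, and $-1$ otherwise.

**Proposition 5.5.** *Some nondeterministic three-state automaton with this value function is not a reactivity property of any index.*

*Proof.* Let $R_m$ be the Rabin language over pairs $(\mathit{bad},\mathit{good})$ of subsets of $\{1,\dots,m\}$. It requires some $j$ to be bad finitely often and good infinitely often. It is not a union of fewer than $m$ sets $F\cap H$ with $F$ an $F_\sigma$ and $H$ a $G_\delta$ set (cf. [Wag79]).

We recall the induction. Let $\Gamma$ contain the letters in which $m$ is not bad, and $\Gamma'$ those in which it is neither bad nor good. Since $R_m$ is comeager in $\Gamma^\omega$, one of the sets has $F\supseteq u\Gamma^\omega$ for some $u$. Since $R_m$ is meager in $u\Gamma'^\omega$, the corresponding $H$ is not dense there, and misses some $uu'\Gamma'^\omega$. On this last set, the remaining sets define a copy of $R_{m-1}$.

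The automaton has states *idle* (initial), *busy*, and *done*, and letters $\langle,\ \rangle,\ \#,\ -1,\ 1,\ \checkmark$. On $\langle$, it may move from idle to busy or stay idle. On $\rangle$, it moves from busy to done. On $\#$, it moves to idle. Otherwise it keeps its state. When busy, it emits the letters $-1,1,\checkmark$ as weights. All other weights are 0.

Fix $m$ and let $T_i=(2m+1)^i$. We encode $z=(\mathit{bad}_i,\mathit{good}_i)_{i\ge1}$ continuously as a word $w_z$. Its $i$-th round lists, for each $j\notin\mathit{bad}_i$, the *offer*
$$\langle\ (-1)^{jT_i}\ 1^{jT_i+jT_{i+1}}\ \rangle,$$
with a $\checkmark$ inserted before $\rangle$ if $j\in\mathit{good}_i$. The round ends with $\#$, before time $cT_i$ for a constant $c\ge1$ that depends only on $m$.

A run takes at most one offer per round. Let $\ell_i$ be its number, with $\ell_i=0$ if none is taken. For $i\ge2$, the sum of weights at the start of round $i$ is
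$$\sum_{r<i}\ell_rT_{r+1}\in\big[\ell_{i-1}T_i,\ (\ell_{i-1}+\tfrac12)T_i\big].$$
So the sum stays nonnegative during round $i$ if $\ell_i\le\ell_{i-1}$, and otherwise falls to at most $-T_i/2$.

If $z\in R_m$ with witness $j$, eventually always taking offer $j$ gives $\mathcal A(w_z)\ge0$. If $z\notin R_m$, then $(\ell_i)$ is not eventually constant on any run with infinitely many $\checkmark$. It therefore increases infinitely often, and $\mathcal A(w_z)\le-1/(2c)$.

Suppose that $\mathcal A=\max_{i\le k}\min(\Phi_i,\Psi_i)$ as in Definition 2.1, and let $v=-1/(4c)$. Then $z\in R_m$ iff $\Phi_i(w_z)>v$ and $\Psi_i(w_z)\ge v$ for some $i$. Hence $k\ge m$ for every $m$, which is impossible. ∎

## 6. Regular Interpolation

Let $U$ be a nonempty countable discrete set. A function on $U^{\mathbb N}$ is *tail invariant* if changing finitely many coordinates does not change its value. We use the following form of the topological zero-one law.

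**Lemma 6.1.** *A bounded tail-invariant response function on $U^{\mathbb N}$ equals its supremum on a dense $G_\delta$ set. Dually, such a persistence function equals its infimum on a dense $G_\delta$ set. If it is both, it is constant.*

*Proof.* Let $F$ be a response function and $v<\sup F$. The set $\{F\ge v\}$ is a nonempty $G_\delta$ set, and it is dense by tail invariance. Intersect over rational $v$ and apply Baire's theorem. The last claim holds because two dense $G_\delta$ sets meet. ∎

**Lemma 6.2.** *Let $\mathcal A$ be alternating, with a prefix-independent response (resp. persistence) value function. Let $x\in\Sigma^*$, and let all words of $U\subseteq\Sigma^+$ have the same idempotent type $e$. Then $(u_0,u_1,\dots)\mapsto\mathcal A(xu_0u_1\cdots)$ is a tail-invariant response (resp. persistence) function on $U^{\mathbb N}$.*

*Proof.* Tail invariance follows from Lemma 4.1. By duality it suffices to treat response. The entries $Y_i$ of a thread at the starts of the factors $u_i$ satisfy $Y_i=e(Y_{i+1})$. They all lie in the image of $e$, which $e$ fixes pointwise, so they are all equal. Conversely, each set in the image of $e$ determines a thread, which depends continuously on $(u_0,u_1,\dots)$. By Lemma 5.1, the function is a finite maximum of response functions. ∎

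Given finitely many automata, a *Ramsey class* is a nonempty set $YU^\omega$, where $Y$ consists of all words with a given tuple of types, and $U$ of all nonempty words with a given tuple of idempotent types. There are finitely many such classes. They are ω-regular, and by Ramsey's theorem they cover $\Sigma^\omega$ [Büc62].

**Theorem 6.3.** *Let $\mathcal A$ and $\mathcal B$ be alternating automata with prefix-independent value functions, a response function for $\mathcal A$ and a persistence function for $\mathcal B$. If $\mathcal A\le\mathcal B$ pointwise, then $\mathcal A\le\Theta\le\mathcal B$ for some regular property $\Theta$.*

*Proof.* Let $K=YU^\omega$ be a Ramsey class of the two automata, and fix $x\in Y$. By Lemma 4.1, each automaton takes the same set of values on $K$ as on $xU^\omega$. By Lemmas 6.1 and 6.2, some $w\in K$ satisfies both $\mathcal A(w)=\sup_K\mathcal A$ and $\mathcal B(w)=\inf_K\mathcal B$. Hence $\sup_K\mathcal A\le\inf_K\mathcal B$. Now take $\Theta(w)=\max\{\sup_K\mathcal A\mid K\ni w\}$. ∎

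Applying the theorem to $\mathcal A$ and the dual of an automaton for $-\mathcal A$ gives the following.

**Corollary 6.4.** *If both $\Phi$ and $-\Phi$ are expressed by alternating automata with prefix-independent response value functions, then $\Phi$ is regular. The same holds for persistence value functions.*

## 7. Monitors for Limit-Average Automata

From now on, automata are nondeterministic and use $\mathsf{LimInfAvg}$ or $\mathsf{LimSupAvg}$.

A *monitor* is a deterministic machine with possibly infinitely many configurations. Each configuration carries a fixed finite number of outputs in $[-\infty,\infty]$. The monitor *expresses* $\Phi$ if $\Phi(w)$ is a fixed function of the lower and upper limits of the outputs along $w$. Let $N(t)$ be the number of configurations reachable by words of length at most $t$. The *memory* of the monitor is $\log_2N(t)$.

**Theorem 7.1.** *Every nondeterministic limit-average automaton is expressed by a computable monitor with memory $O(\log t)$.*

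*Proof.* By an affine rescaling, assume that the weights lie in $[0,1]$.

**The case of $\mathsf{LimSupAvg}$.** The co-Büchi automata of Section 5 determine in the limit the index $k$ with $w\in E_k$. So it suffices to produce, for each $k$, an output whose upper limit is $\mathcal A(w)$ when $w\in E_k$.

Cut the input greedily into *blocks*, each a shortest nonempty factor of rank at most $k$. Keep an *anchor* $a$, initially 0. At the end $t$ of a block, set $a:=t$ if $\mathrm{rk}(w[a,t))<k$. For $w\in E_k$, there are infinitely many blocks and the anchor moves finitely often. After its final position $a$, every factor that contains a block has rank exactly $k$.

A *node* is a pair $(t,q)$ with $t\ge a$ and $q$ reachable on $w[0,t)$. Its *origin* is $\mathrm{Pre}_{w[a,t)}(\{q\})$. A path is *tight* if all its nodes have the same origin. Origins can only grow along a run, so every run is eventually tight.

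*Claim.* Suppose that a tight path leads from $(s,p)$ to $(s',p')$ and that $w[s,s')$ contains a block. Then $(s,p)$ reaches every node $(t,q)$ with $t\ge s'$ and the same origin.

Indeed, $\mathrm{Pre}_{w[s,s')}(\{p'\})$ and $\mathrm{Pre}_{w[s,t)}(\{q\})$ both lie in the image of $\mathrm{Pre}_{w[s,s')}$. The map $\mathrm{Pre}_{w[a,s)}$ is injective on this image, since $w[a,s')$ and $w[s,s')$ both have rank $k$. It sends both sets to the common origin. So they are equal, and $p$ belongs to the first. This proves the claim.

A time $s$ belongs to the block $w[b,b')$ if $b<s\le b'$. A *record* is a tight path with a marked time $s$, such that the path ends exactly at the end of the block following that of $s$. Its *score* is its weight before time $s$, divided by $s$. At the end of each block, the monitor outputs the best score of a record ending there. At other times it outputs $-\infty$.

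Three registers per state compute this output. Over the tight paths ending in $(t,q)$, register $x_q$ holds the best weight. Registers $y_q$ and $z_q$ hold the best scores with a mark in the current and the previous block, respectively. For each node $(t+1,q)$, the update is
$$x'_q=\max\big(0,\max(x_p+c)\big),\qquad y'_q=\max\Big(\frac{x'_q}{t+1},\max y_p\Big),\qquad z'_q=\max z_p .$$
The inner maxima range over the tight transitions from $(t,p)$ to $(t+1,q)$, with weight $c$. Empty maxima and the registers of unreachable states are $-\infty$.

At the end of a block, output $\max_qz_q$, and then set $z:=y$ and $y:=-\infty$. Initially, and whenever the anchor moves, set $x_q=0$ for reachable $q$ and all other registers to $-\infty$. Blocks, tightness, and anchor moves are detected by a finite control. Each register holds a fraction with $O(\log t)$ bits.

If a run is tight from time $t_0$ on, then every $s>t_0$ gives a record whose score is within $t_0/s$ of the run's average at time $s$. So the upper limit of the output is at least $\mathcal A(w)$.

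Conversely, suppose that infinitely many outputs exceed $v$. Then there are records with scores above $v$, a common origin, and arbitrarily late marks. We build a run through some of their marked nodes, starting with any finite run to one of them.

Suppose the run has reached the marked node of a record that ends at time $t$. Choose another record, with mark $s>t$. By the claim, we can join it at time $t$ or at its start, whichever is later. Following it up to time $s$ gives total weight at least $vs-t$. Repeating this with $t/s\to0$ yields a run of value at least $v$.

**The case of $\mathsf{LimInfAvg}$.** We produce one output whose lower limit is $\mathcal A(w)$. Define *checkpoints* by
$$t_0=1,\qquad g_i=\big\lceil\sqrt{\log_2(t_i+1)}\,\big\rceil,\qquad t_{i+1}=t_i+\lceil t_i/g_i\rceil .$$
Then $g_i\to\infty$ and $t_{i+1}/t_i\to1$. The monitor tracks the reachable states. It also computes the best weight $M_{pq}$ of a run from $p$ to $q$ on $w[t_i,t_{i+1})$, which takes $O(\log t)$ bits.

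Enumerate the rationals in $[0,1]$ as $v_1,v_2,\dots$. *Test* $j$ starts at the first checkpoint with $g_i\ge j$. On starting or restarting at time $t_i$, it sets $x_q=t_i$ for reachable $q$, and $x_q=-\infty$ otherwise. At each later checkpoint $t_{i+1}$ it does the following.

1. It replaces $x_q$ by $\max_p(x_p+M_{pq})$, rounded up to a multiple of $t_{i+1}/g_i^2$.
2. It replaces all entries below $v_jt_{i+1}$ by $-\infty$.
3. If all entries are now $-\infty$, it raises an alarm and restarts.

The output is the least $v_j$ whose test raises an alarm, and 1 if there is none.

Finite entries never exceed the current time, so each takes $O(\log g_i)$ bits. All tests together take $O(g_i\log g_i)=o(\log t)$ bits. The rounding error at $t_{i+1}$ is at most $2(t_{i+1}-t_i)/g_i$, so the errors up to $t_i$ add up to $o(t_i)$.

Suppose that test $j$ raises finitely many alarms. After its last restart, every finite entry comes from a finite entry at the preceding checkpoint. König's lemma gives a run whose weight at $t_i$ is at least $v_jt_i-o(t_i)$. Since $t_{i+1}/t_i\to1$, we get $\mathcal A(w)\ge v_j$. So every test with $v_j>\mathcal A(w)$ raises infinitely many alarms, and the lower limit of the output is at most $\mathcal A(w)$.

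Now let $v<\mathcal A(w)$. Take a run whose weight is at least $vt$ at all times $t\ge t^*$. A test with $v_j\le v$ that starts or restarts after $t^*$ keeps the entry of this run's state at least as large as the run's weight. It therefore never raises another alarm. Only finitely many tests start by time $t^*$, so the output is eventually at least $v$. ∎

## 8. Subroutine: Constant-Function Check on Loops

Write $\underline{\mathcal A}$ and $\overline{\mathcal A}$ for the same automaton read with $\mathsf{LimInfAvg}$ and with $\mathsf{LimSupAvg}$. On an ultimately periodic word, both readings equal the largest mean of a reachable cycle in the product of the automaton with the word. This value is attained by an ultimately periodic run.

Let $\mathcal A^S$ be the automaton started from a set $S$ of states, and let $S_x$ be the set reached from $\iota$ on $x$. Then $\mathcal A(xw)=\mathcal A^{S_x}(w)$.

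A *loop graph* consists of a finite strongly connected graph $H$ with at least one edge and with edges labeled by letters, a base vertex $d$, and a nonempty set $S\subseteq Q$. A *loop* is a nonempty closed walk at $d$. We require that the set of states reached from $S$ on the label of any loop is exactly $S$. An infinite walk from $d$ is *recurrent* if it visits $d$ infinitely often. The loop graph is *uniform* if $\mathcal A^S(y^\omega)$ is the same for all loop labels $y$.

**Lemma 8.1.** *If a loop graph is uniform, then $\underline{\mathcal A}^S$ and $\overline{\mathcal A}^S$ equal the same constant on the labels of all recurrent walks. Uniformity is decidable in polynomial space when the vertices of $H$ have polynomial-size descriptions and its edges are recognizable in polynomial space.*

*Proof.* In the product of $\mathcal A$ and $H$, let $P$ be the disjoint union of the strongly connected components that meet $S\times\{d\}$. A run from $S$ along a recurrent walk visits $S\times\{d\}$ infinitely often, so it eventually stays in $P$. Let $\theta$ be the largest cycle mean in $P$. No such run has value above $\theta$. On the other hand, a closed walk through $S\times\{d\}$ can repeat an optimal cycle arbitrarily often. Hence $\theta=\sup_y\mathcal A^S(y^\omega)$.

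Call an edge of $P$ *critical* if it lies on a cycle of mean $\theta$. After subtracting $\theta$ from all weights, $P$ has no positive cycle. So there is a potential $h$ with $c-\theta\le h(r')-h(r)$ for every edge from $r$ to $r'$ of weight $c$ [Joh77]. Equality holds on critical edges. The averages of an eventually critical run therefore converge to $\theta$. Conversely, a closed walk of mean $\theta$ splits into cycles of mean $\theta$ and uses only critical edges. Thus the graph is uniform iff, for every loop $\gamma$, the walk $\gamma^\omega$ carries an eventually critical run from $S$.

The walks that carry such a run form an ω-regular language over the edges of $H$. This language is closed under prepending loops, because a loop leads from $S$ to all of $S$. If the graph is uniform, the language therefore contains every ultimately periodic recurrent walk. Every nonempty ω-regular language has an ultimately periodic member, so it contains all recurrent walks. This proves the first statement.

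The product has exponentially many vertices. We can guess paths and cycles in it while counting length and weight in binary. By Savitch's theorem, membership in $P$, the value $\theta$, and criticality are computable in polynomial space.

For a loop $\gamma$, relate $p,q\in S$ if a critical path along $\gamma$ leads from $(p,d)$ to $(q,d)$. Uniformity fails iff this relation is acyclic for some $\gamma$. We guess $\gamma$ edge by edge, storing only the current vertex and relation. ∎

## 9. Deciding the Level of Limit-Average Automata

### 9.1. Characterizations

**Theorem 9.1.** *For a nondeterministic $\mathsf{LimInfAvg}$- or $\mathsf{LimSupAvg}$-automaton $\mathcal A$, the following are equivalent.*

1. *$\mathcal A(xy^\omega)=\mathcal A(xz^\omega)$ for all $x$ and all $y,z\in\Sigma^+$ of the same idempotent type.*
2. *$\mathcal A$ is regular.*
3. *$\underline{\mathcal A}=\overline{\mathcal A}$.*
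4. *$\overline{\mathcal A}$ is a persistence property.*
5. *$\mathcal A$ is expressed by a monitor with $\liminf_tN(t)/t=0$.*

*Consequently, the optimal monitor memory is $O(1)$ if $\mathcal A$ is regular, and $\Theta(\log t)$ otherwise.*

*Proof.* (1 ⇒ 2, 3). Let $YU^\omega$ be a Ramsey class with idempotent type $e$, and let $S=S_{xy}$ for $x\in Y$ and $y\in U$. Form a graph on the types and an extra vertex $d$ that acts as the identity. From $f$, the letter $\sigma$ leads to $f\circ\mathrm{Pre}_\sigma$, and also to $d$ if this type is $e$. The component of $d$, together with $S$, is a loop graph whose loop labels are exactly $U$. It is uniform by (1). By Lemma 8.1, both readings equal one constant on $YUU^\omega=YU^\omega$. Finitely many such ω-regular classes cover $\Sigma^\omega$.

(3 ⇒ 4) follows from Proposition 4.2.

(4 ⇒ 1). For $\overline{\mathcal A}$ and $U=\{y,z\}$, the function of Lemma 6.2 is both a response and a persistence function. It is constant by Lemma 6.1.

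(2 ⇒ 5). Run a deterministic parity automaton for each value, and output the priorities. This monitor is finite.

(5 ⇒ 1). Suppose $\alpha=\mathcal A(xy^\omega)<\mathcal A(xz^\omega)=\beta$. By taking powers, assume $|y|=|z|=\ell$. Since $y$ and $z$ have the same type, a run on one word of $x\{y,z\}^\omega$ can be *transferred* to any other by changing it only within the factors where the words differ.

Let $(b,b')$ be $(y,z)$ for $\mathsf{LimSupAvg}$, and $(z,y)$ for $\mathsf{LimInfAvg}$. Consider
$$w=x\,b^{n_1}b'^{m_1}\,b^{n_2}b'^{m_2}\cdots,$$
where $t_i$ is the starting position of the segment $b'^{m_i}$ and $m_i=N(2t_i)$. By (5) and the monotonicity of $N$, we can choose $n_i$ so that $\ell(m_1+\dots+m_i)\le t_i/i$. The $b'$-segments then have density zero, and transferring runs gives $\mathcal A(w)=\mathcal A(xb^\omega)$.

The $i$-th segment ends by time $2t_i$ and has $m_i+1$ factor boundaries. The monitor has the same configuration at two of them. By repeating the part between these, we obtain a word $w'$ whose $i$-th $b'$-segment is at least $i$ times as long as everything before it. In corresponding segments of $w$ and $w'$, the monitor visits the same sets of configurations. Hence $\mathcal A(w')=\mathcal A(w)$.

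For $\mathsf{LimSupAvg}$, transfer an optimal ultimately periodic run from $xz^\omega$ to $w'$. Its averages at the ends of the long segments tend to $\beta$. So $\mathcal A(w')\ge\beta>\alpha=\mathcal A(w)$.

For $\mathsf{LimInfAvg}$, transfer any run on $w'$ to $xy^\omega$, where its upper limit average is at most $\alpha$. The averages of the original run at the ends of the long segments are then at most $\alpha+o(1)$. So $\mathcal A(w')\le\alpha<\beta=\mathcal A(w)$. Both cases are contradictory.

Finally, if $\mathcal A$ is not regular, every monitor has $N(t)=\Omega(t)$, which matches Theorem 7.1. ∎

**Theorem 9.2.** *For a nondeterministic $\mathsf{LimInfAvg}$- or $\mathsf{LimSupAvg}$-automaton $\mathcal A$, the following are equivalent.*

1. *$\mathcal A(xy^\omega)=\mathcal A(xz^\omega)$ whenever $y,z\in\Sigma^+$ and $S_x=S_{xy}=S_{xz}$.*
2. *$\mathcal A$ is an obligation property.*
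3. *$\mathcal A$ is both a persistence and a response property.*

*In this case $\mathcal A$ is regular.*

*Proof.* (1 ⇒ 2). Let $S$ be a reachable set that lies on a cycle of the subset automaton. Its strongly connected component, with base $S$, is a uniform loop graph. By Lemma 8.1, $\mathcal A$ is constant on the words that visit $S$ infinitely often. Some word visits all sets of the component infinitely often, so the constant depends only on the component.

Thus $\mathcal A(w)=\theta_C$, where $C$ is the component in which $w$ ends. In particular, $\mathcal A$ is regular. Let $O_C$ be the open set of words that enter $C$, and $D_C$ the closed set of words that never leave $C$ after entering it. Then $\mathcal A=\max_C\min(\theta_C,\chi_{O_C},\chi_{D_C})$.

(2 ⇒ 3) follows from the closure properties in Section 2.

(3 ⇒ 1). The function $(u_0,u_1,\dots)\mapsto\mathcal A(xu_0u_1\cdots)$ on $\{y,z\}^{\mathbb N}$ is tail invariant, since the reachable set after each factor is $S_x$. It is constant by Lemma 6.1. ∎

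### 9.2. Complexity

**Theorem 9.3.** *For nondeterministic automata, the following problems are PSPACE-complete:*

- *whether a $\mathsf{LimInfAvg}$- or $\mathsf{LimSupAvg}$-automaton is regular;*
- *whether such an automaton is an obligation property;*
- *whether a $\mathsf{LimSupAvg}$-automaton is a persistence property;*
- *whether a $\mathsf{LimInfAvg}$-automaton is a response property.*

*Proof.* The third problem coincides with regularity by Theorem 9.1. The fourth coincides with obligation by Proposition 4.2 and Theorem 9.2.

Regularity holds iff all loop graphs in the proof of Theorem 9.1 are uniform, and obligation holds iff all those in the proof of Theorem 9.2 are. Their vertices are boolean matrices or sets of states. We enumerate these graphs and apply Lemma 8.1 in polynomial space.

For hardness, we reduce from universality of a complete NFA with one initial state that accepts the empty word. Give all its transitions weight 1. On a new letter $\#$, let every state move to the initial state, with weight 1 from accepting states and 0 from the others.

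If the NFA is universal, the resulting automaton is constantly 1 and belongs to all the classes. If the NFA rejects $u$, then $(u\#^m)^\omega$ has value $1-1/(|u|+m)$ for each $m\ge1$. The automaton then takes infinitely many values, so all four answers are negative. ∎

**Theorem 9.4.** *It is undecidable whether a nondeterministic $\mathsf{LimSupAvg}$-automaton is a response property.*

*Proof.* It is undecidable whether a two-counter machine has a halting computation that starts and ends with both counters zero [Min67]. Our letters are the transitions $\tau$ of the machine and two *separators* $\#$ and $\flat$. Let $e_i(\tau)\in\{-1,0,1\}$ be the effect of $\tau$ on counter $i$.

We first build an automaton $\mathcal B$ by the usual method of guessing an error in the computation (cf. [ABK22]). Its states are $c_i^+$ and $c_i^-$ for $i=1,2$, a state $f$, and the states of a complete DFA that accepts the control paths from start to halt. The *start states* are the four states $c_i^\pm$ and the initial state of the DFA. All of them are initial, which one fresh state can simulate. The transitions are as follows.

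- On $\tau$, the state $c_i^\pm$ loops with weight $\pm e_i(\tau)$. The state $f$ loops with weight 0, and the DFA moves with weight 0.
- On $\tau$, the state $c_i^-$ may also move to $f$ with weight $-e_i(\tau)$.
- On a zero test of counter $i$, the state $c_i^+$ may also move to $f$ with weight 0.
- On a separator, every state may move to every start state. The weight is 0 from rejecting DFA states and $-1$ from all others.

Consider a word $u$ of transitions followed by a separator. If $u$ is a halting computation, the best weight from the start states is $-1$. Otherwise $u$ violates the control graph, makes a counter negative, applies a zero test to a positive counter, or ends with a positive counter. In each case some run has weight at least 0.

Let $b(t)$ be the best weight of a run on $w[0,t)$. We claim that $\mathcal B(w)=\limsup_tb(t)/t$, so that $\mathcal B$ is a response property. The inequality $\le$ is immediate. If $w$ has infinitely many separators, any run can switch to any other at a separator. Joining optimal finite runs of rapidly increasing lengths then gives $\ge$.

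If $w$ has finitely many separators, let $d_i(t)$ be the total effect on counter $i$ since the last one, or since the start if there is none. Then $b(t)\le O(1)+\max_{i,\,s\le t}|d_i(s)|$. Hence
$$\limsup_t\frac{b(t)}t\le\max_i\,\limsup_t\frac{|d_i(t)|}t .$$
A run that stays in one of the states $c_i^\pm$ attains the right-hand side, which proves the claim.

Let $\mathcal C$ have value 0 on words with finitely many $\flat$, and $-1$ on all others. An automaton expresses this by guessing a position after the last $\flat$. Let $\mathcal A=\max(\mathcal B,\mathcal C)$, obtained by disjoint union.

If there is no halting computation, then $\mathcal B\ge0$ everywhere, so $\mathcal A=\mathcal B$ is a response property. If $u$ is a halting computation, then $\mathcal B=-1/(|u|+1)$ on the Cantor set $\{u\#,u\flat\}^\omega$. Within this set, $\{\mathcal A\ge0\}$ consists of the words with finitely many $\flat$. It is countable and dense, and therefore not $G_\delta$. So $\mathcal A$ is not a response property. ∎

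## 10. Conclusions

For prefix-independent value functions on the second level of the safety-progress hierarchy, nondeterminism and alternation add only a finite ω-regular case distinction to the limit computed by a deterministic observer. For nondeterministic limit-average automata, the observer needs either constant or logarithmic memory, and deciding which is PSPACE-complete.

We leave open the optimal index in Theorem 5.3, the memory needed to monitor alternating limit-average automata, and a characterization of the lattices over which Theorem 3.1 holds.

## References

[ABK22] S. Almagor, U. Boker, O. Kupferman. What's decidable about weighted automata? *Inf. Comput.*, 2022.

[BHMS25] U. Boker, T. A. Henzinger, N. Mazzocchi, N. E. Saraç. Safety and liveness of quantitative properties and automata. *LMCS* 21(2), 2025.

[Büc62] J. R. Büchi. On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*, 1962.

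[CDH09] K. Chatterjee, L. Doyen, T. A. Henzinger. Alternating weighted automata. *FCT*, 2009.

[CDH10a] K. Chatterjee, L. Doyen, T. A. Henzinger. Quantitative languages. *ACM TOCL*, 2010.

[CDH10b] K. Chatterjee, L. Doyen, T. A. Henzinger. Expressiveness and closure properties for quantitative languages. *LMCS*, 2010.

[CM03] O. Carton, M. Michel. Unambiguous Büchi automata. *Theor. Comput. Sci.*, 2003.

[CMP93] E. Chang, Z. Manna, A. Pnueli. The safety-progress classification. *Logic and Algebra of Specification*, 1993.

[Col11] T. Colcombet. Green's relations and their use in automata theory. *LATA*, 2011.

[EFK+22] M. Elekes, J. Flesch, V. Kiss, D. Nagy, M. Poór, A. Predtetchinski. Games characterizing limsup functions and Baire class 1 functions. *J. Symb. Log.*, 2022. arXiv:2010.03327.

[HMS23] T. A. Henzinger, N. Mazzocchi, N. E. Saraç. Quantitative safety and liveness. *FoSSaCS*, 2023.

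[HPPR18] P. Hunter, A. Pauly, G. A. Pérez, J.-F. Raskin. Mean-payoff games with partial observation. *Theor. Comput. Sci.*, 2018.

[HS21] T. A. Henzinger, N. E. Saraç. Quantitative and approximate monitoring. *LICS*, 2021.

[Joh77] D. B. Johnson. Efficient algorithms for shortest paths in sparse networks. *J. ACM*, 1977.

[Kec95] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[Lan69] L. H. Landweber. Decision problems for ω-automata. *Math. Syst. Theory*, 1969.

[Mar75] D. A. Martin. Borel determinacy. *Ann. Math.*, 1975.

[McN66] R. McNaughton. Testing and generating infinite sequences by a finite automaton. *Inf. Control*, 1966.

[MH84] S. Miyano, T. Hayashi. Alternating finite automata on ω-words. *Theor. Comput. Sci.*, 1984.

[Min67] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[PP04] D. Perrin, J.-É. Pin. *Infinite Words*. Elsevier, 2004.

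[Skr14] M. Skrzypczak. Separation property for ωB- and ωS-regular languages. *LMCS*, 2014.

[Sta83] L. Staiger. Finite-state ω-languages. *J. Comput. Syst. Sci.*, 1983.

[Wag79] K. Wagner. On ω-regular sets. *Inf. Control*, 1979.
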